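\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{\bf Efficiency Limits of Bipower-Type Error Metrics for Reinforcement Learning with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous-time reinforcement learning, the Mean-Square Bipower Variation Error (MSBVE) of Jiang, Kim, Quintos and Wang removes the jump variation from the Mean-Square Temporal Difference Error (MSTDE) without estimating the volatility. We show that, in a linear Brownian model, it multiplies the variance of the fitted parameter by $\pi^2/8+\pi/4\approx2.02$. We then determine how much of this loss can be recovered by any jump-robust error metric that uses $k$ consecutive temporal differences at mesh $\Delta$ and is valid at every volatility level. For $k=2$ the factor is at least $1.97$, so MSBVE is within $2.5\%$ of optimal. For $k=3$ the best factor is $1+(3+o(1))/(5\log(1/\Delta))$, and for $k\ge4$ it is $1+\Theta(\Delta^{(k-3)/2})$. Explicit metrics attain the last two bounds. The lower bounds extend to metrics that may use the entire state increments, with the excess variance multiplied by $1-2k/p$ when there are $p$ parameters.
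\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms commonly fit a parametric value function by stochastic gradient descent on an error metric. The mean of the metric determines which parameter is learned, and the variance of its gradient determines how many episodes are needed.

In continuous time, \citet{Doya} proposed the Mean-Square Temporal Difference Error (MSTDE). \citet{JZ} showed that for diffusions it minimizes the expected quadratic variation of the fitted value process. When the data contain jumps, their squares enter this objective. \citet{JKQW} therefore replaced squared differences by the bipower variation of \citet{BNS04}, and proved that the resulting Mean-Square Bipower Variation Error (MSBVE) is free of the jump variation. Their metric needs only two consecutive transitions and no knowledge of the volatility.

Their results concern the mean of the metric, however, and leave its statistical cost open. As an estimator of integrated variance, bipower variation has about $1.30$ times the variance of realized variance \citep{BNS06}. We find that its cost as an objective function can be considerably larger: it doubles the variance of the fitted parameter.

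In this paper, we ask how much of this cost is unavoidable. We prove lower bounds for all error metrics with a window of $k$ increments, and we find three regimes. With two increments, almost nothing can be gained over MSBVE. With three, full efficiency is possible, but only at a logarithmic rate, whose constant we determine. With four or more, the rate is polynomial. We also construct metrics that attain the bounds for $k\ge3$.

The reason for the three regimes is geometric. A scale-equivariant metric is a function on the sphere $S^{k-1}$. Robustness to jumps constrains its values at the coordinate poles, and the excess variance of its gradient is a Dirichlet-type energy. A point has positive capacity in dimension one. The capacity of a shrinking ball tends to zero logarithmically in dimension two, and polynomially in higher dimensions.

Earlier work on the efficiency of jump-robust local statistics studies their values rather than their gradients. \citet{ADS} truncate each return by its neighbors, \citet{COP} use quantiles within blocks, and \citet{MSS} improve the efficiency of multipower variation by blocking. \citet{JR} obtain minimax rates for integrated volatility. \citet{LTT} attain the efficiency bound for continuous-time regression from local volatility estimates on growing blocks. \citet{DFZ} find a gap between loss minimization and efficient estimation for multivariate functionals, by a different mechanism. To our knowledge, no lower bound in terms of the window length was known. Our formulation follows the trade-off between efficiency and robustness of \citet{Hampel}. The proofs borrow the Hunt--Stein averaging argument \citep[Chapter 8]{LR}, the integration by parts behind the van Trees inequality \citep{GL}, and the classical cut-off functions of capacity theory \citep{EG}.

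Section \ref{sec2} defines the class of metrics and the two performance criteria. Section \ref{sec3} states the lower bounds and the matching constructions. Section \ref{sec4} compares the metrics in an example, and Section \ref{sec5} concludes. Appendix A contains the proofs.

\section{Model Setup}\label{sec2}

An episode is a path of
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t+L(t,X_{t-})dN_t,\qquad 0\le t\le1,
\end{equation}
observed at the times $t_i=i\Delta$, where $\Delta=1/n$. Here $W$ is a Brownian motion and $N$ is an independent counting process. For a real-valued family $J^\theta$, put $\delta_i^\theta=J^\theta(t_i,X_{t_i})-J^\theta(t_{i-1},X_{t_{i-1}})$. The MSTDE is $E\sum_i(\delta_i^\theta)^2$, and the normalized MSBVE is $\frac\pi2E\sum_i|\delta_i^\theta||\delta^\theta_{i+1}|$. In Theorem 2 of \citet{JKQW}, the limiting objective of the latter is
\begin{equation}\label{target}
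Q(\theta)=E\int_0^1\big|\partial_xJ^\theta(t,X_{t-})^\dagger\sigma(t,X_{t-})\big|^2dt .
\end{equation}

For lower bounds it is enough to consider a submodel. We take a linear value function, which is the case in which MSBVE is known to recover the oracle parameter. Let $X=(Y,S)\in\R\times\R^p$ and
\begin{equation}\label{linear}
dS_t=dW'_t,\qquad dY_t=\beta^\dagger dS_t+\sigma\,dW''_t,\qquad J^\theta(t,y,s)=y-\theta^\dagger s,
\end{equation}
where $W'$ and $W''$ are independent standard Brownian motions, $\beta\in\R^p$ and $\sigma>0$. Then $Q(\theta)=\sigma^2+|\theta-\beta|^2$. The increments divided by $\sqrt\Delta$ are
\[
x_i=(y_i,v_i),\qquad y_i=\beta^\dagger v_i+\sigma Z_i,
\]
with independent $v_i\sim N(0,I_p)$ and $Z_i\sim N(0,1)$. We extend these sequences to all $i\in\mathbb Z$. We write $E_{\beta,\sigma}$ for the expectation, $x=(x_1,\dots,x_k)$, $Z=(Z_1,\dots,Z_k)$ and $u_i=y_i-\theta^\dagger v_i=\delta_i^\theta/\sqrt\Delta$.

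An \emph{error metric with window $k$} assigns to an episode the loss
\[
\Delta\sum_{i=0}^{n-k}\ell(\theta;x_{i+1},\dots,x_{i+k}).
\]
The measurable function $\ell$ may depend on $\Delta$ in any way. We impose the following conditions.

\begin{assumption}\label{ass1}
\leavevmode
\begin{itemize}
\item[(i)] For each compact $\Gamma\subset\R^p$ there is a polynomial $P$ such that $|\ell(\theta;x)|\le P(|x|)$ and $|\ell(\theta;x)-\ell(\theta';x)|\le P(|x|)|\theta-\theta'|$ for $\theta,\theta'\in\Gamma$. For each $\theta$, the map $\ell(\cdot\,;x)$ is differentiable at $\theta$ for almost every $x$.
\item[(ii)] $E_{\beta,\sigma}\ell(\theta;x)=\sigma^2+|\theta-\beta|^2$ for all $\theta$, $\beta$ and $\sigma$.
\item[(iii)] $\sup_{\beta,\sigma}\sigma^{-4}E_{\beta,\sigma}\ell(\beta;x)^2<\infty$.
\end{itemize}
\end{assumption}

Condition (i) makes stochastic gradients well defined. Condition (ii) says that, without jumps, the metric has the right mean whatever the volatility. It excludes truncation at a level chosen from prior knowledge of $\sigma$. Condition (iii) bounds the relative variance of the loss, and the bound need not be uniform in $\Delta$.

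A \emph{kernel} is a locally Lipschitz function $\varphi:\R^k\to\R$ such that $\varphi(tz)=t^2\varphi(z)$ for $t>0$ and $E\varphi(Z)=1$. Every kernel defines a metric $\ell=\varphi(u_1,\dots,u_k)$ that satisfies Assumption \ref{ass1}. Up to end effects, MSTDE has the kernel $\varphi_0(z)=|z|^2/k$, and MSBVE has the kernel $\varphi_B(z)=\frac\pi2|z_1z_2|$. We put
\[
\lambda=1\quad\text{for kernel metrics},\qquad \lambda=1-2k/p\quad\text{for all other metrics},
\]
and assume $p>2k$ in the second case.

Our first criterion is the variance of the gradient. With $g_i=\nabla_\theta\ell(\beta;x_{i+1},\dots,x_{i+k})$, define the \emph{variance factor}
\[
V(\ell)=\sup_{\beta,\sigma}V_{\beta,\sigma},\qquad V_{\beta,\sigma}=\frac1{4p\sigma^2}\sum_{|i|<k}E_{\beta,\sigma}[g_0^\dagger g_i].
\]
By (ii), all metrics have the same expected Hessian. For a fixed $\ell$, the sandwich formula \citep[Theorem 5.23]{vdV} therefore gives a consistent minimizer based on $M$ independent episodes an asymptotic covariance with trace $p\sigma^2\Delta(V_{\beta,\sigma}+O(\Delta))/M$. Thus $V$ is the factor by which the number of episodes must be multiplied to match MSTDE, which is the maximum likelihood method in \eqref{linear}.

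End effects cannot help materially, even if $\ell$ depends on $\Delta$. Indeed, $E|g_1+\dots+g_m|^2$ is nonnegative and affine in $m\ge k-1$, so it is at least $4p\sigma^2(m-k+1)V_{\beta,\sigma}$.

Our second criterion is the effect of a jump. Let $x^{(j)}$ be obtained from $x$ by adding $\xi/\sqrt\Delta$ to $y_j$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$. This is a jump of $Y$ with the same variance as the diffusive residual of a whole episode. An interior jump affects $k$ windows, so the share of its variation that remains in the objective is measured by
\[
\rho_\Delta(\ell)=\sup_{\beta,\sigma}\frac{\Delta}{\sigma^2}\sum_{j=1}^kE_{\beta,\sigma}\big[\ell(\beta;x^{(j)})-\ell(\beta;x)\big].
\]
We call $\rho_\Delta$ the \emph{jump share}, and we call a family of metrics \emph{jump-robust} if $\rho_\Delta\to0$. This is a weak requirement, since it involves a single jump and only an average over its size.

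\section{Theoretical Analysis of Error Metrics}\label{sec3}

We start with the two existing algorithms. Put $\varepsilon^2=\Delta/(1+\Delta)$. Let $Z^{(j)}$ be the vector $Z$ with every coordinate except the $j$th multiplied by $\varepsilon$. For a function $\varphi$ on $\R^k$, let
\[
D_\varphi=\sum_{j=1}^k\partial_j\varphi(Z_{1-j},\dots,Z_{k-j}),
\]
which is the derivative in $Z_0$ of the sum of $\varphi$ over all windows. For a kernel metric, the coefficient of $v_0$ in $\sum_ig_i$ is $-\sigma D_\varphi$. Hence
\begin{equation}\label{kernelV}
V(\varphi)=\tfrac14ED_\varphi^2,\qquad \rho_\Delta(\varphi)=(1+\Delta)\Big\{\sum_{j=1}^kE\varphi(Z^{(j)})-k\varepsilon^2\Big\}.
\end{equation}

\subsection{Windows of Two Increments}

For MSTDE, \eqref{kernelV} gives $V=1$ and $\rho_\Delta=1$. For MSBVE we have $D_{\varphi_B}=\frac\pi2\sgn(Z_0)(|Z_{-1}|+|Z_1|)$, so
\[
V(\varphi_B)=\frac{\pi^2}8+\frac\pi4=2.0190\ldots,\qquad \rho_\Delta(\varphi_B)=\frac{2\varepsilon}{1+\varepsilon}\to0 .
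\]
The first theorem shows that little can be gained by changing the formula.

\begin{theorem}\label{thm1}
There is a universal $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, every metric with window $2$ that satisfies Assumption \ref{ass1} has
\[
V(\ell)\ge1+0.97\,\lambda\,\{1-\rho_\Delta(\ell)\}_+^2 .
\]
\end{theorem}

Thus no jump-robust kernel of two increments saves even $2.5\%$ of the episodes that MSBVE requires as $\Delta\to0$. For large $p$, the same holds for metrics that inspect the entire state increments.

The obstruction is specific to gradients. One can change $\varphi_0$ on arbitrarily thin cones around the axes so that it vanishes on the axes. After normalization, this gives a jump-robust kernel that is arbitrarily close to $\varphi_0$ in $L^2$, and hence a nearly efficient estimator of integrated variance. Theorem \ref{thm1} says that no such kernel is a nearly efficient objective.

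\subsection{Windows of Three or More Increments}

For longer windows the unavoidable excess depends on the mesh.

\begin{theorem}\label{thm2}
Every metric with window $k\ge3$ that satisfies Assumption \ref{ass1} has
\[
V(\ell)\ge1+\lambda\,\{1-\rho_\Delta(\ell)\}_+^2\,\kappa_k(\Delta),\qquad
\kappa_k(\Delta)=\begin{cases}\dfrac{3+o(1)}{5\log(1/\Delta)},&k=3,\\[3mm] c_k\,\Delta^{(k-3)/2},&k\ge4.\end{cases}
\]
Here $c_k>0$ depends only on $k$, and $o(1)$ depends only on $\Delta$ and tends to zero with it.
\end{theorem}

For $k\ge5$ the bound is $O(\Delta)$, which is comparable to losing a bounded number of observations per episode.

\subsection{Metrics That Attain the Bounds}

Following the idea of judging an increment by its neighbors \citep{LM,ADS}, let
\[
r_j(z)=\Big(\sum_{l\ne j}z_l^2\Big)^{1/2}\Big/|z_j|,
\]
with $r_j=\infty$ if $z_j=0$. For $0<\eta\le1/4$, define the nonnegative kernel
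\begin{equation}\label{phi}
\varphi_\eta(z)=\frac1{1-m_\eta}\sum_{j=1}^ka_j\,z_j^2\,w_\eta(r_j(z)),\qquad m_\eta=E\big[Z_1^2\{1-w_\eta(r_1(Z))\}\big].
\end{equation}
Writing $[t]_0^1=\min(1,\max(0,t))$, we choose
\begin{align*}
&k=3:&&w_\eta(r)=\Big[\frac{\log(r/\eta)}{\log(1/\eta)}\Big]_0^1,&&(a_1,a_2,a_3)=\Big(\frac3{10},\frac25,\frac3{10}\Big),\\
&k\ge4:&&w_\eta(r)=\Big[\frac r\eta-1\Big]_0^1,&&a_1=\dots=a_k=\frac1k .
\end{align*}
The number $\eta$ has no units and will be chosen from the mesh alone.

\begin{theorem}\label{thm3}
Let $k\ge3$. There is a constant $C$, depending only on $k$, such that
\[
|\rho_\Delta(\varphi_\eta)|\le C\Big\{\Delta+\Big(\frac{\sqrt\Delta}\eta\Big)^3\Big\},\qquad
V(\varphi_\eta)-1\le\begin{cases}\dfrac{3+o(1)}{10\log(1/\eta)},&k=3,\ \eta\to0,\\[3mm] C\eta^{k-3},&k\ge4.\end{cases}
\]
Moreover, for each $\rho\in[0,1)$ and all small $\Delta$, there is a kernel with jump share exactly $\rho$ for which $(V-1)/(1-\rho)^2$ equals $(3+o(1))/(5\log(1/\Delta))$ if $k=3$, and is $O(\Delta^{(k-3)/2})$ if $k\ge4$.
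\end{theorem}

Hence the rates in Theorem \ref{thm2} are sharp for every jump share. The constant $3/5$ is sharp among kernels, and among all metrics as $p\to\infty$. In particular, for $k=3$ and $\eta=\sqrt\Delta\log(1/\Delta)$, the kernel $\varphi_\eta$ itself is jump-robust and attains this constant.

Next we return to the general model \eqref{sde} and check that the new metrics learn the same parameter as MSBVE. Write the continuous part of $J^\theta(t,X_t)$ as $\int\alpha_t^\theta dt+\int\zeta_t^\theta dW_t$, so that $Q(\theta)=E\int_0^1|\zeta_t^\theta|^2dt$.

\begin{assumption}\label{ass2}
The initial state is deterministic and $N_1<\infty$ almost surely. The functions $b$, $\sigma$ and $L$ are continuous, $b$ and $\sigma$ are uniformly Lipschitz in $x$, and $J^\theta(t,x)$ is smooth in $(t,x,\theta)$. The maps $\theta\mapsto\alpha^\theta$ and $\theta\mapsto\zeta^\theta$ are continuous into $L^2(dt\times d\mathbb P)$. For every compact set $\Gamma$ of parameters,
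\[
E\sup_{\theta\in\Gamma}\Big(\sum_{t\le1}|J^\theta(t,X_t)-J^\theta(t,X_{t-})|\Big)^2<\infty .
\]
\end{assumption}

Apart from the fixed initial state and the moment bound on the jumps, these conditions follow from the assumptions of \citet{JKQW}.

\begin{theorem}\label{thm4}
Let $X$ follow \eqref{sde}, let Assumption \ref{ass2} hold, and let $k\ge3$. Suppose that $\eta\to0$ and $\eta/\sqrt\Delta\to\infty$, and put
\[
Q_\Delta(\theta)=E\sum_{i=0}^{n-k}\varphi_\eta(\delta^\theta_{i+1},\dots,\delta_{i+k}^\theta).
\]
Then $Q_\Delta(\theta_\Delta)\to Q(\theta)$ whenever $\theta_\Delta\to\theta$ in the parameter set. In particular, every such limit of minimizers of $Q_\Delta$ minimizes $Q$.
\end{theorem}

\subsection{Convexity Analysis}

Unlike $\varphi_0$, neither $\varphi_B$ nor $\varphi_\eta$ is convex. No fixed window removes this defect. For a fixed kernel, \eqref{kernelV} shows that $\rho_\Delta(\varphi)$ converges to
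\[
\rho_0(\varphi)=\frac12\sum_{j=1}^k\{\varphi(e_j)+\varphi(-e_j)\},
\]
where $e_1,\dots,e_k$ are the coordinate vectors.

\begin{theorem}\label{thm5}
Every convex kernel with window $k$ has $\rho_0(\varphi)\ge\pi/\{\pi+2(k-1)\}$. Equality holds for the kernel proportional to $(|z_1|+\dots+|z_k|)^2$.
\end{theorem}

\section{An Example with a Linear Value Function}\label{sec4}

Take $p=1$ in \eqref{linear}, so that $\beta$ is the minimum-variance hedge ratio for the continuous part of $Y$. Add one common jump of size $(L_Y,L_S)$ at an independent uniform time. For a fixed even kernel, homogeneity and continuity give the limiting objective
\[
\sigma^2+(\theta-\beta)^2+\rho_0\,(L_Y-\theta L_S)^2,
\]
whose minimizer is
\[
\theta^\star=\beta+\frac{\rho_0L_S(L_Y-\beta L_S)}{1+\rho_0L_S^2}
\]
when $\rho_0\ge0$. Thus a positive jump share generally biases the hedge, while $V$ governs its sampling variance on episodes without jumps.

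Table \ref{tab} collects the analytic values. It includes the natural attempt to use a longer window by averaging $\frac\pi2|z_1z_{1+l}|$ over $l=1,\dots,k-1$. This kernel has
\[
D_\varphi=\frac{\pi}{2(k-1)}\sgn(Z_0)\sum_{0<|l|<k}|Z_l|,
\]
and its variance factor never falls below $\pi/2$. A longer window alone is therefore not enough.

\begin{table}[h]
\centering
\caption{Limiting jump share and variance factor of kernel metrics}\label{tab}
\begin{tabular}{lccc}
\toprule
Metric & Window & Jump share & $V$\\
\midrule
MSTDE & $1$ & $1$ & $1$\\
MSBVE & $2$ & $0$ & $2.019\ldots$\\
Any jump-robust kernel & $2$ & $0$ & at least $1.97-o(1)$\\
Bipower averaged over lags & $k$ & $0$ & $\frac\pi2+\frac{\pi(\pi-2)}{8(k-1)}$\\[1mm]
$\varphi_\eta$ with $\eta=\sqrt\Delta\log(1/\Delta)$ & $3$ & $0$ & $1+\frac{3+o(1)}{5\log(1/\Delta)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

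We have determined how far the efficiency of MSBVE can be improved while keeping its two attractions, a short window and validity at every volatility level. With two increments it is nearly optimal. A third increment asymptotically halves the variance without changing the limiting objective, and we have found the best possible rate of approach to full efficiency for every longer window.

The variance comparisons are made in the linear model \eqref{linear}. The lower bounds do not cover thresholding \citep{Mancini} with a pilot estimate of the volatility, or estimating equations that are not gradients. For nonlinear value functions, the new metrics share the remaining bias of \eqref{target} discussed by \citet{JKQW}. The exact optimal factor for $k=2$, which lies between $1.97$ and $2.02$, and the sharp constants for $k\ge4$ remain open.

\appendix
\section{Proofs}

We prepare three lemmas and then prove the theorems in order. Throughout, ``homogeneous'' means positively homogeneous of degree two.

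Let $\gamma$ be the standard normal density on $\R^k$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. A multi-index $\mu=(\mu_i)_{i\in\mathbb Z}$ has nonnegative integer entries and finite support. Put $|\mu|=\sum_i\mu_i$ and $h_\mu=\prod_ih_{\mu_i}(Z_i)$, and let $1_i$ be the unit multi-index at $i$. For $\psi\in L^2(\gamma)$, let $\hat\psi(\mu)=E[\psi(Z)h_\mu]$. This vanishes unless $\supp\mu\subset[k]:=\{1,\dots,k\}$.

Let $c[\mu]$ be the sum of $\hat\psi$ over all translates of $\mu\neq0$. Define
\[
\En(\psi)=\sum_{[\mu]}|\mu|\,c[\mu]^2,\qquad B(\psi)=\sum_{j=1}^kE\psi(Z^{(j)}),
\]
where the first sum runs over translation classes of nonzero multi-indices. The functional $B$ is continuous on $L^2(\gamma)$, because the law of $Z^{(j)}$ has a bounded density relative to that of $Z$. We use the standard fact that $\psi$ has a weak gradient in $L^2(\gamma)$ if and only if $\sum_\mu|\mu|\hat\psi(\mu)^2$ is finite, and that this sum then equals $E|\nabla\psi(Z)|^2$.

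\begin{lemma}\label{lem1}
If $\psi$ and its weak gradient belong to $L^2(\gamma)$, then $ED_\psi^2=\En(\psi)$. If $\psi$ is also homogeneous and $E\psi(Z)=0$, then $ED_{\varphi_0+\psi}^2=4+\En(\psi)$.
\end{lemma}

\begin{proof}
Since $h_m'=\sqrt m\,h_{m-1}$, we have $D_\psi=\sum_{\mu:\mu_0\ge1}\sqrt{\mu_0}\,c[\mu]\,h_{\mu-1_0}$. Hence $ED_\psi^2=\sum_\mu\mu_0c[\mu]^2$, and the sum of $\mu_0$ over a translation class is $|\mu|$. For the second claim, $D_{\varphi_0}=2Z_0$, and Euler's identity gives $E[Z_0D_\psi]=E[Z^\dagger\nabla\psi(Z)]=2E\psi(Z)=0$.
\end{proof}

The next lemma reduces an arbitrary metric to a homogeneous function of the temporal differences.

\begin{lemma}\label{lem2}
Let $\ell$ satisfy Assumption \ref{ass1}. There is a homogeneous $\psi\in L^2(\gamma)$, even in each variable and with $E\psi(Z)=0$, such that
\[
\lambda\,\En(\psi)\le4\{V(\ell)-1\},\qquad 1+(1+\Delta)B(\psi)\le\rho_\Delta(\ell).
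\]
\end{lemma}

\begin{proof}
Averaging $\psi$ over all sign changes of its variables deletes the coefficients whose index has an odd entry. This preserves $B$ and does not increase $\En$, so evenness can be arranged at the end. For a kernel metric, take $\psi=\varphi-\varphi_0$ and use \eqref{kernelV} and Lemma \ref{lem1}. Now let $\ell$ be general, with $p>2k$ and $V(\ell)<\infty$.

\emph{Step 1: subtracting MSTDE.} For jointly stationary, centered, finitely dependent sequences of vectors, write $\langle f,f'\rangle=\sum_iE[f_0^\dagger f_i']$. This form is the limit of normalized covariances of partial sums, so it is positive semidefinite.

Put $\tilde\ell=\ell-\varphi_0(u_1,\dots,u_k)$, and let $\tilde g_i$ and $q_i$ be the gradient sequences of $\tilde\ell$ and of the MSTDE metric. By Assumption \ref{ass1}(i)--(ii), $E_{\beta',\sigma}\nabla_\theta\tilde\ell(\beta;x)=0$ for every $\beta'$. Differentiating the Gaussian density at $\beta'=\beta$ gives $E_{\beta,\sigma}[\tilde g_0^\dagger\sum_{j=1}^kZ_jv_j]=0$. Since $q_i=-(2\sigma/k)\sum_{j=i+1}^{i+k}Z_jv_j$, we get $\langle\tilde g,q\rangle=0$ and $\langle q,q\rangle=4p\sigma^2$. Therefore
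\begin{equation}\label{excess}
\langle\tilde g,\tilde g\rangle\le4p\sigma^2\{V(\ell)-1\}.
\end{equation}

\emph{Step 2: averaging.} For $z\in\R^k$, let
\[
\psi_{\beta,\sigma}(z)=\sigma^{-2}E\,\tilde\ell\big(\beta;(\beta^\dagger v_j+\sigma z_j,\,v_j)_{j\le k}\big).
\]
These functions are centered, and they are bounded in $L^2(\gamma)$ by Assumption \ref{ass1}(iii). The residual vector of $x^{(j)}$ has the law of $(\sigma/\varepsilon)Z^{(j)}$ and is independent of the $v_i$. So the expression under the supremum defining $\rho_\Delta(\ell)$ equals $1+(1+\Delta)B(\psi_{\beta,\sigma/\varepsilon})$.

Let $\Pi_R$ be the law under which $\beta$ and $\log\sigma$ are independent and uniform on $[-R,R]^p$ and $[-\frac12\log R,\frac12\log R]$, respectively. Put $\psi^R=\int\psi_{\beta,\sigma}\,d\Pi_R$. Along some sequence $R\to\infty$, these functions converge weakly in $L^2(\gamma)$ to a limit $\psi$. This limit is centered and satisfies the asserted inequality for $B$.

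For $t>0$ we have $\psi_{\beta,\sigma}(tz)=t^2\psi_{\beta,t\sigma}(z)$. Hence $\psi^R(t\,\cdot)-t^2\psi^R$ has norm $O(1/\log R)$. Testing against bounded functions of compact support gives $\psi(t\,\cdot)=t^2\psi$ almost everywhere. By Fubini's theorem, $\psi$ has a homogeneous version.

\emph{Step 3: a test sequence.} Let $c[\mu]$ be the class coefficients of this $\psi$. Fix $K$, and let $\En_K$ be the part of $\En(\psi)$ with $2\le|\mu|\le K+1$.

Consider multi-indices $\nu$ with $1\le|\nu|\le K$ whose support fits in a window. Put $m(\nu)=\min\supp\nu$ and $I(\nu)=\{i:|i-m(\nu)|<k\}$. Note that $c[\nu+1_i]=0$ for $i\notin I(\nu)$. Let $\tau_\nu\in\R^p$ be the solution of least norm of the $2k-1$ equations
\begin{equation}\label{tau}
v_i^\dagger\tau_\nu=\sqrt{\nu_i+1}\;c[\nu+1_i],\qquad i\in I(\nu).
\end{equation}
The Gram matrix of these $v_i$ is Wishart, and its inverse has mean $(p-2k)^{-1}I_{2k-1}$. Hence
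\[
E|\tau_\nu|^2=\frac1{p-2k}\sum_i(\nu_i+1)\,c[\nu+1_i]^2 .
\]
The sequence $f_m=\sum_{\nu:m(\nu)=m}h_\nu\tau_\nu$ is stationary and centered. The $h_\nu$ are orthonormal and independent of the $v_i$. Substituting $\mu=\nu+1_i$ therefore gives
\begin{equation}\label{ff}
\langle f,f\rangle=\En_K/(p-2k).
\end{equation}
Also, $\langle\tilde g,f\rangle=E[\tilde g_0^\dagger T]$ with $T=\sum_{\supp\nu\subset[k]}h_\nu\tau_\nu$, because every other $h_\nu$ contains an independent centered factor.

\emph{Step 4: integration by parts.} Fix $\sigma$ and consider the vector field $F(\theta,\beta)=E_{\beta,\sigma}[\tilde\ell(\theta;x)T]$. Write it as an integral over $(y,v)$. Then $\beta$ enters only through the factors $(h_\nu\gamma)(z)$, where $z_i=(y_i-\beta^\dagger v_i)/\sigma$. By Assumption \ref{ass1}(i), $F$ is locally Lipschitz, differentiable in $\theta$, and has a jointly continuous derivative in $\beta$.

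We have $\partial_{z_i}(h_\nu\gamma)=-\sqrt{\nu_i+1}\,h_{\nu+1_i}\gamma$, and $[k]\subset I(\nu)$ whenever $\supp\nu\subset[k]$. Using \eqref{tau}, we obtain
\begin{equation}\label{div}
\frac1\sigma\operatorname{div}_\beta\{F(\beta,\beta)\}=\frac1\sigma\langle\tilde g,f\rangle+\sum_{2\le|\mu|\le K+1}|\mu|\,c[\mu]\,\hat\psi_{\beta,\sigma}(\mu).
\end{equation}

By Assumption \ref{ass1}(iii), $|F(\beta,\beta)|\le C\sigma^2$ with $C$ independent of $(\beta,\sigma)$. The divergence theorem then shows that the $\Pi_R$-average of the left side of \eqref{div} is $O(R^{-1/2})$. The average of the last sum tends to $\En_K$ by weak convergence. The Cauchy--Schwarz inequality, with \eqref{excess} and \eqref{ff}, now yields
\[
\En_K^2\le4p\{V(\ell)-1\}\,\frac{\En_K}{p-2k}.
\]
Thus $\lambda\En_K\le4\{V(\ell)-1\}$. Let $K\to\infty$ and average over signs, which removes the terms with $|\mu|=1$.
\end{proof}

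To bound $B$ in terms of $\En$, we need the Hermite coefficients of a rescaled normal law. For $0<a<\sqrt2$, the likelihood ratio of $N(0,a^2)$ to $N(0,1)$ is a differentiable $L^2$-valued function of $a$. Its coefficients $b_m(a)=Eh_m(aZ_1)$ vanish for odd $m$, and
\[
b_{2l}(a)=\binom{2l}l^{1/2}\Big(\frac{a^2-1}2\Big)^l .
\]
Define three sequences, indexed by $m\ge1$, by
\[
\bb_m=b_m(\varepsilon),\qquad \dd_m=\varepsilon b_m'(\varepsilon),\qquad \ee_m=b_m'(1)=\sqrt2\cdot\mathbf 1\{m=2\}.
\]
For arrays indexed by $m=(m_1,\dots,m_q)$ with all $m_i\ge1$, put
\[
A\cdot A'=\sum_mA_mA_m',\qquad \|A\|^2=\sum_m|m|A_m^2,\qquad (A,A')_*=\sum_m\frac{A_mA_m'}{|m|}.
\]
Then $|A\cdot A'|\le\|A\|\,\|A'\|_*$.

\begin{lemma}\label{lem3}
Let $T_j$ be the threefold tensor product with $\ee$ in position $j$ and $\bb$ in the other two positions. Uniformly in $\varepsilon^2\le1/2$, the following hold.
\begin{itemize}
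\item[(a)] $\|\bb\|_*^2=O(1)$, $\|\bb\otimes\bb\|_*^2=\log(1/\varepsilon)+O(1)$, and $\|\bb^{\otimes q}\|_*^2=O(\varepsilon^{2-q})$ for $q\ge3$.
\item[(b)] $\|\dd\otimes\bb\|_*+\|\ee\otimes\bb\|_*=O(1)$.
\item[(c)] $\|T_j\|_*^2\le2\log(1/\varepsilon)+O(1)$, and $(T_i,T_j)_*=O(1)$ for $i\ne j$.
\end{itemize}
\end{lemma}

\begin{proof}
For sequences, write $(A,A')_t=\sum_{m\ge1}t^mA_mA_m'$. Since $1/|m|=\int_0^1t^{|m|}dt/t$, the $*$-product of two tensor products is the integral against $dt/t$ of the product of the $t$-products of their factors.

Put $s=1-\varepsilon^2$ and $\omega=1-s^2t^2$, so that $\omega\ge\max(1-t,\varepsilon^2)$. The binomial series and the identity $\dd_m=-m\varepsilon^2\bb_m/s$ give
\begin{gather*}
(\bb,\bb)_t=\omega^{-1/2}-1,\qquad(\ee,\ee)_t=2t^2,\qquad(\bb,\ee)_t=-st^2,\\
(\dd,\dd)_t=\frac{\varepsilon^4}{s^2}(t\partial_t)^2\omega^{-1/2}\le5\varepsilon^4t^2\omega^{-5/2}.
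\end{gather*}
All integrals over $t\le1/2$ are bounded. The integral $\int_0^1\omega^{-q/2}dt$ is $O(1)$ for $q=1$ and $O(\varepsilon^{2-q})$ for $q\ge3$. This proves (a) for $q\ne2$. For $q=2$, use
\[
(\omega^{-1/2}-1)^2=(\omega^{-1}-1)-2(\omega^{-1/2}-1),\qquad\int_0^1(\omega^{-1}-1)\frac{dt}t=-\frac12\log(1-s^2).
\]
For (b), we have $\|\dd\otimes\bb\|_*^2\le5\varepsilon^4\int_0^1\omega^{-3}dt=O(1)$ and $\|\ee\otimes\bb\|_*^2\le2\|\bb\|_*^2$. For (c), we have $\|T_j\|_*^2\le2\|\bb\otimes\bb\|_*^2$, and $0\le(T_i,T_j)_*\le\|\bb\|_*^2$ for $i\neq j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume $V(\ell)<\infty$. Take $\psi$ from Lemma \ref{lem2}. Both $B$ and the convex functional $\En$ are invariant under exchange of the two variables, so we may also assume that $\psi$ is symmetric.

For a symmetric function, the equal coefficients at $(m,0)$ and $(0,m)$ add in $c[\mu]$, and every other class has at most one representative in the window. Hence
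\begin{equation}\label{coercive}
\En(\psi)\ge E|\nabla\psi(Z)|^2=\frac4\pi\int_0^{\pi/2}(4f^2+f'^2)\,d\alpha,
\end{equation}
where $\psi(r\cos\alpha,r\sin\alpha)=r^2f(\alpha)$. In particular, the supremum norm and the $\frac12$-H\"older seminorm of $f$ are $O(\En(\psi)^{1/2})$. The angle of $(|Z_1|,\varepsilon|Z_2|)$ is at most $\varepsilon|Z_2/Z_1|$, so
\begin{equation}\label{B2}
B(\psi)=2E\psi(Z_1,\varepsilon Z_2)=2f(0)+O\big(\varepsilon^{1/2}\En(\psi)^{1/2}\big).
\end{equation}

We claim that
\begin{equation}\label{claim}
\tfrac14\En(\psi)\ge0.971\,\{2f(0)\}^2 .
\end{equation}
By scaling, it suffices to treat $f(0)=-1/2$. Put $\varphi=\varphi_0+\psi$, and write $\varphi-\varphi_B=h=r^2g(\alpha)$. Then $g(0)=g(\pi/2)=0$ and $\int_0^{\pi/2}g\,d\alpha=0$.

Let $(X_1,X_2)=(|Z_1|,|Z_2|)$ and $\bar m=\sqrt{2/\pi}$. Since $h$ vanishes on the axes, integration by parts in the quadrant gives
\begin{align*}
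E[D_{\varphi_B}D_h]&=\frac\pi2E\big[(X_2+\bar m)\,\partial_1h(X_1,X_2)+(X_1+\bar m)\,\partial_2h(X_1,X_2)\big]\\
&=\frac\pi2E\big[h(X_1,X_2)\{2X_1X_2+\bar m(X_1+X_2)\}\big]\\
&=\int_0^{\pi/2}g(\alpha)\{8\sin2\alpha+3(\cos\alpha+\sin\alpha)\}\,d\alpha .
\end{align*}
The last line uses $E|Z|^4=8$ and $\bar mE|Z|^3=3$ in dimension two.

Put $t=\alpha-\pi/4$ and $G(t)=4\sin2t+3\sqrt2\sin t$. The last expression in braces is $G'(t)$. By the constraints on $g$, the integral equals $-\int g'\,(G-at)$ for every constant $a$. Lemma \ref{lem1} and \eqref{coercive}, applied to $h$, give $ED_h^2\ge\frac4\pi\int g'^2$. Completing the square, we get
\[
ED_\varphi^2\ge ED_{\varphi_B}^2-\frac\pi4\min_a\int_{-\pi/4}^{\pi/4}\{G(t)-at\}^2dt .
\]
On this interval,
\[
\int G^2=\frac{17\pi}2+7,\qquad \int tG=8-\frac{3\pi}2,\qquad \int t^2=\frac{\pi^3}{96}.
\]
The minimum is therefore $17\pi/2+7-24(16-3\pi)^2/\pi^3=0.2391\ldots<0.24$. By Lemma \ref{lem1},
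\[
1+\tfrac14\En(\psi)=\tfrac14ED_\varphi^2\ge\frac{\pi^2}8+\frac\pi4-\frac{0.24\,\pi}{16}>1.971,
\]
which proves \eqref{claim}.

By \eqref{B2} and \eqref{claim}, $\frac14\En(\psi)\ge0.97(1+\Delta)^2B(\psi)^2$ once $\Delta$ is below a universal constant. The theorem follows from Lemma \ref{lem2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Again assume $V(\ell)<\infty$, take $\psi$ from Lemma \ref{lem2}, and write $\En=\En(\psi)$. For $A\subset[k]$ with $1\in A$, let $C_A$ be the array of the $c[\mu]$ with $\supp\mu=A$. Then $\En=\sum_A\|C_A\|^2$. The mean of $h_\mu$ at $Z^{(j)}$ is zero if $j\in\supp\mu$, and it is $\prod_{i\in\supp\mu}\bb_{\mu_i}$ otherwise. Since $\psi$ is centered,
\begin{equation}\label{Bk}
B(\psi)=\sum_A(k-|A|)\;C_A\cdot\bb^{\otimes|A|}.
\end{equation}
Only sets with $|A|\le k-1$ contribute. For $k\ge4$, Lemma \ref{lem3}(a) gives $B(\psi)^2\le C\varepsilon^{3-k}\En$, and Lemma \ref{lem2} completes the proof in this case.

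Now let $k=3$. Put $P_{12}=C_{\{1,2\}}\cdot(\bb\otimes\bb)$, $P_{13}=C_{\{1,3\}}\cdot(\bb\otimes\bb)$ and $U_j=C_{\{1,2,3\}}\cdot T_j$. By \eqref{Bk},
\[
B(\psi)=P_{12}+P_{13}+O(\En^{1/2}).
\]
To obtain the sharp constant, we use homogeneity. The function
\[
G(a_1,a_2,a_3)=E\psi(a_1Z_1,a_2Z_2,a_3Z_3)=\sum_\mu\hat\psi(\mu)\prod_{i=1}^3b_{\mu_i}(a_i)
\]
satisfies Euler's identity $\sum_ia_i\partial_iG=2G$ on $(0,\sqrt2)^3$. In this identity set $a_j=1$, and in each of the other two variables take the difference between the values at $\varepsilon$ and at $1$. Since $b_0\equiv1$ and $b_m(1)=0$ for $m\ge1$, the result is
\[
U_j+\Psi_j\cdot\{(\dd-\ee)\otimes\bb+\bb\otimes(\dd-\ee)\}=2\,\Psi_j\cdot(\bb\otimes\bb),
\]
where $\Psi_j$ is the array of the $\hat\psi(\mu)$ with $\supp\mu=[3]\setminus\{j\}$.

We have $\Psi_1+\Psi_3=C_{\{1,2\}}$ and $\Psi_2=C_{\{1,3\}}$. Add the identities for $j=1$ and $j=3$, and apply Lemma \ref{lem3}(b) to the sum and to the identity for $j=2$. This gives
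\[
U_1+U_3=2P_{12}+O(\En^{1/2}),\qquad U_2=2P_{13}+O(\En^{1/2}).
\]
Consequently,
\[
B(\psi)=\frac{P_{12}}2+\frac{P_{13}}3+C_{\{1,2,3\}}\cdot\Big(\frac{T_1}4+\frac{T_2}3+\frac{T_3}4\Big)+O(\En^{1/2}).
\]
The three main terms involve three different arrays $C_A$. By the Cauchy--Schwarz inequality and Lemma \ref{lem3}(a) and (c),
\begin{align*}
B(\psi)^2&\le\Big\{\frac14+\frac19+2\Big(\frac1{16}+\frac19+\frac1{16}\Big)+o(1)\Big\}\log(1/\varepsilon)\,\En\\
&=\Big\{\frac5{12}+o(1)\Big\}\log(1/\Delta)\,\En .
\end{align*}
All error terms are uniform in $\psi$, and Lemma \ref{lem2} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\chi=1-w_\eta$. Since $\chi(r)=0$ for $r\ge1$, the numbers $m_\eta$ are bounded away from one. By dominated convergence, $m_\eta\to0$ as $\eta\to0$. Since $w_\eta(r)=0$ for $r\le\eta$,
\[
0\le\varphi_\eta(Z^{(j)})\le C\varepsilon^2|Z|^2+CZ_j^2\,\mathbf 1\Big\{Z_j^2\le(\varepsilon/\eta)^2\sum_{l\ne j}Z_l^2\Big\}.
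\]
Taking expectations and using \eqref{kernelV} proves the bound on $\rho_\Delta$.

Put $\phi(z)=\sum_ja_jz_j^2\chi(r_j(z))$. Then $(1-m_\eta)D_{\varphi_\eta}=2Z_0-D_\phi$, and $E[Z_0D_\phi]=2m_\eta$ by Euler's identity. Hence
\begin{equation}\label{Vupper}
V(\varphi_\eta)=\frac{1-2m_\eta+\frac14ED_\phi^2}{(1-m_\eta)^2}\le1+\frac{ED_\phi^2}{4(1-m_\eta)^2}.
\end{equation}
For $k\ge4$, we have $|\nabla\phi(z)|\le C|z|/\eta$. This gradient vanishes outside the cones $\{r_j\le2\eta\}$, which have probability $O(\eta^{k-1})$. The norm and direction of $Z$ are independent, so $ED_\phi^2\le C\eta^{k-3}$.

For $k=3$, put $H=\log(1/\eta)$ and
\[
R_{l,m}=\frac{Z_m^2Z_0}{Z_0^2+Z_l^2}\,\mathbf 1\big\{\eta^2Z_m^2<Z_0^2+Z_l^2<Z_m^2\big\}.
\]
Differentiating in the three windows that contain $Z_0$ gives
\[
-HD_\phi=\frac3{10}(R_{1,2}+R_{1,-1})+\frac3{10}(R_{-1,-2}+R_{-1,1})+\frac25(R_{2,1}+R_{-2,-1})+R'.
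\]
Here $R'$ collects the three terms in which $Z_0$ plays the role of $z_j$. Each of them is at most $|Z_0|\{1+2\log_+(1/r_j)\}$ in absolute value, so $R'$ is bounded in $L^2$.

Polar coordinates in $(Z_0,Z_l)$ give
\[
E[R_{l,m}R_{l,m'}]\le\frac H2E[Z_m^2Z_{m'}^2].
\]
For $l\ne l'$ we have $E|R_{l,m}R_{l',m'}|=O(1)$. Indeed, a polynomial times the normal density is bounded, and $\int|z_0|(z_0^2+z^2)^{-1}dz=\pi$ can be applied in both $z_l$ and $z_{l'}$. Therefore
\[
E(HD_\phi+R')^2\le2\Big\{\frac9{100}(3+3+2)+\frac4{25}\cdot3\Big\}\frac H2+O(1)=\frac65H+O(1).
\]
So $ED_\phi^2\le(6/5+o(1))/H$, and \eqref{Vupper} gives the stated bound.

For the last claim, take $\eta=\sqrt\Delta\log(1/\Delta)$ if $k=3$, so that $\rho_\Delta(\varphi_\eta)\to0$. If $k\ge4$, take $\eta=A\sqrt\Delta$, with $A$ so large that $|\rho_\Delta(\varphi_\eta)|\le1/2$ for small $\Delta$. Put $t=(1-\rho)/\{1-\rho_\Delta(\varphi_\eta)\}$. The kernel $\varphi_0+t(\varphi_\eta-\varphi_0)$ has jump share $\rho$ by \eqref{kernelV}. Its variance factor is $1+t^2\{V(\varphi_\eta)-1\}$ by Lemma \ref{lem1}. For $k=3$, the matching lower bound is Theorem \ref{thm2}.
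\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Write $\delta_i$ for the increments of $J^{\theta_\Delta}(t,X_t)$, and $\delta_i^c$ for those of its continuous part. Let $S(\varphi)$ and $S^c(\varphi)$ be the corresponding sums of $\varphi$ over windows. Put $I=\int_0^1|\zeta_t^\theta|^2dt$.

For a fixed kernel $\varphi$, we have $S^c(\varphi)\to I$ in $L^1$. For zero drift and a fixed bounded elementary integrand, this is the law of large numbers. The general case follows by $L^2$-approximation, using It\^o's isometry, the Cauchy--Schwarz inequality and
\[
|\varphi(z)-\varphi(z')|\le C|z-z'|(|z|+|z'|).
\]
The drift is negligible because the expected sum of its squared increments is $O(\Delta)$.

The weight $w_\eta$ increases as $\eta$ decreases. For $\eta\le\eta_0$ we thus have
\[
(1-m_{\eta_0})\varphi_{\eta_0}(z)\le(1-m_\eta)\varphi_\eta(z)\le\sum_ja_jz_j^2 .
\]
Letting $\Delta\to0$ and then $\eta_0\to0$ shows that $S^c(\varphi_\eta)\to I$ in probability.

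The sums $S(\varphi_\eta)$ and $S^c(\varphi_\eta)$ differ only on the windows that contain a jump time. Condition on $N$. The jump times are then deterministic and finite in number, and $W$ remains a Brownian motion. For small $\Delta$, each window contains at most one jump time. By localization, the $\delta_i^c$ in these windows are $O_P(\sqrt\Delta)$.

If the jump of $J^\theta$ at such a time is zero, then every $\delta_i$ in the window tends to zero. Otherwise, the increment containing the jump has $r_j=O_P(\sqrt\Delta)=o_P(\eta)$, so its weight is zero with probability tending to one. In both cases the window contributes $o_P(1)$ to each sum. Hence $S(\varphi_\eta)\to I$ in probability.

Finally, $S(\varphi_\eta)$ is nonnegative and at most a constant times
\[
\sum_i(\delta_i^c)^2+\Big(\sum_{t\le1}|J^{\theta_\Delta}(t,X_t)-J^{\theta_\Delta}(t,X_{t-})|\Big)^2 .
\]
The first term converges in $L^1$, and the second has an integrable bound by Assumption \ref{ass2}. Uniform integrability gives $Q_\Delta(\theta_\Delta)\to Q(\theta)$. If $\theta_\Delta$ minimizes $Q_\Delta$, then $Q(\theta)\le\lim Q_\Delta(\theta')=Q(\theta')$ for every $\theta'$.
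\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Convexity along rays shows that $\varphi\ge0$. Thus $\sqrt\varphi$ is the gauge of the convex set $\{\varphi\le1\}$, and it is subadditive. Put $A_j=\varphi(\sgn(Z_j)e_j)^{1/2}$. Then $\varphi(Z)^{1/2}\le\sum_j|Z_j|A_j$ and $\sum_jEA_j^2=\rho_0(\varphi)$. The signs of the $Z_j$ are independent of their absolute values, so
\[
1=E\varphi(Z)\le\sum_jEA_j^2+\frac2\pi\sum_{i\ne j}E[A_iA_j]\le\Big\{1+\frac{2(k-1)}\pi\Big\}\rho_0(\varphi).
\]
Both inequalities are equalities when $\varphi$ is proportional to $(\sum_j|z_j|)^2$.
\end{proof}

\end{document}
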